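# Beyond the Meta Neural Kernel: Gradient-Based Meta-Learning with Deep Neural Nets Learns the Task Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning (GBML) with wide deep neural nets (DNNs) is known to behave like regression with a fixed kernel, the Meta Neural Kernel. In that regime the meta-learner picks up the average task, but it never changes how it uses the labels of a new task. We first ask: *Is the kernel regime the end of meta-training?* We prove that it is only the first phase. We study nets of any depth with a linear embedding layer of width $r$, under Gaussian initialization and neural tangent kernel (NTK) scaling, trained with weight decay and noise variance of order $1/r$. The test loss cannot beat the frozen kernel at times $o(r)$, and it comes within $\epsilon$ of the optimum over all kernels by time $r\cdot\mathrm{poly}(1/\epsilon)$. We then ask: *What has the network learned?* With a proximal inner loop and a sufficiently regular task covariance, its NTK converges uniformly to a multiple of that covariance. The meta-learner becomes Bayes-optimal for Gaussian tasks, and adaptation moves entirely to the last layer.

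## 1 Introduction

Meta-learning uses earlier tasks to learn a new task from a few examples. In GBML, whose prototype is MAML (Finn et al., 2017), this experience is stored in a network initialization, which is adapted to each task by gradient steps. Wang, Sun and Li (2020) proved that GBML with wide DNNs reaches zero training loss, and that it acts as a regression with what they named the Meta Neural Kernel (MNK).

**Motivations.** That work set out to explain fast adaptation. However, the MNK predictor is the untrained base learner plus a correction that does not depend on the support labels. If the task distribution is symmetric under flipping all labels, the best such correction is zero. So the MNK cannot explain why meta-training helps on such tasks. *Does a wide network ever leave this regime, and does it then converge globally in test loss?*

A long-standing view holds that GBML performs empirical Bayes and learns a prior over tasks (Grant et al., 2018). An initialization can clearly store a prior mean. *Where does a DNN store the rest of the prior, and does meta-training find it?*

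Both answers come from a term that the MNK derivation discards: the derivative of the NTK inside the meta-gradient. Its norm vanishes with the width. But unlike the residuals in supervised interpolation, the residuals that multiply it do not decay, so its effect accumulates.

**Technical Challenges.** The NTK changes by order one, so the outer loop cannot be linearized. With many inner steps, the loss is not convex even as a function of the kernel. Finally, generic mixing bounds for noisy gradient descent are exponential in the inverse temperature, which here is proportional to the width. We avoid mixing altogether. We derive a variational inequality for the NTK from entropy dissipation, and combine it with an exact identity for the ridge regression risk.

**Main Contributions.**

- **Global Convergence beyond the Kernel Regime.** Before time of order $r$, GBML does no better than the initial kernel with a perfectly known task mean (Theorem 1). At time $r\cdot\mathrm{poly}(1/\epsilon)$, its test loss is within $\epsilon$ of optimal (Theorem 2). This holds for one-step MAML and for a multi-step proximal inner loop, with any number of shots.
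- **The NTK Learns the Prior.** With the proximal inner loop, the network converges to the task mean and its NTK converges to a multiple of the task covariance (Theorem 3). The hidden layers then stop contributing to adaptation (Corollary 2), which is the feature reuse observed by Raghu et al. (2020).

To our knowledge, these are the first guarantees that GBML with nonlinear DNNs learns the optimal kernel.

**Related Works.** Appendix B discusses the closest results and the origins of the tools we use.

## 2 Preliminaries

### 2.1 Few-Shot Learning

A task is a random function $g$ on the unit sphere $\mathbb S\subset\mathbb R^d$, with mean $\bar g$ and covariance function $\Lambda$. Inputs $x_0,\dots,x_m$ are i.i.d. from a law $\mu$, independently of $g$. Each label $y_i$ is $g(x_i)$ plus independent centered noise of variance $\nu>0$. The learner sees the support set $(X',Y')=(x_i,y_i)_{i=1}^m$ and predicts $y_0$ at the query $x_0$, under the loss $\frac12(\hat y-y_0)^2$.

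Among predictors that are affine in $Y'$, with coefficients depending arbitrarily on the inputs, the best is
$$\bar g(x_0)+\alpha^{*\top}(Y'-\bar g(X')),\qquad \alpha^*=B^{-1}\Lambda(X',x_0),\quad B=\Lambda(X',X')+\nu I.$$
We call its risk $R^*$. When $g$ and the noise are Gaussian, $R^*$ is the Bayes risk.

### 2.2 Gradient-Based Meta-Learning

Given a network $f_\theta$, the inner loop starts from $\theta'=\theta$ and takes $\tau$ gradient steps of size $\lambda$, in all parameters, on
$$\tfrac12|f_{\theta'}(X')-Y'|^2+\tfrac\rho2|\theta'-\theta|^2 .$$
The meta-output is $F_\theta=f_{\theta'}(x_0)$, and the test loss is $\mathcal L(\theta)=\frac12\mathbb E(F_\theta-y_0)^2$. With a small accuracy parameter $\gamma>0$, we study two regimes.

- **(O) One step.** Here $\tau=1$ and $\lambda>0$ is arbitrary. The proximal term has no effect, so this is the MAML objective.
- **(P) Proximal.** Here $\rho>0$ is arbitrary, $\lambda=\gamma^2$ and $\tau=\lceil\gamma^{-3}\rceil$. This is the inner problem of Rajeswaran et al. (2019) and Zhou et al. (2019).

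**Algorithm 1 (Noisy Meta-Training).** Draw $\theta\sim N(0,I)$ and $\hat t\sim\mathrm{Unif}[0,T]$. At each step, let $\hat{\mathcal L}$ be the average query loss on $N$ fresh tasks, draw $\zeta\sim N(0,I)$, and set
$$\theta\leftarrow\theta-\eta\,(\nabla\hat{\mathcal L}(\theta)+\theta/\beta)+\sqrt{2\eta/\beta}\,\zeta .$$
Stop when the step sizes sum to $\hat t$, shortening the last step as needed.

We analyze its continuous-time limit
$$d\theta_t=-(\nabla\mathcal L(\theta_t)+\theta_t/\beta)\,dt+\sqrt{2/\beta}\,d\mathsf B_t,\qquad \hat\theta=\theta_{\hat t},\tag{1}$$
and return to the algorithm in Proposition 1.

**Remarks.** Weight decay and noise together preserve the law $N(0,I)$. Any learning is therefore due to the meta-gradient.

## 3 Global Convergence of GBML beyond the Kernel Regime

**Notation and Setup.** The network is
$$f_\theta(x)=a^\top h(x)/\sqrt r,\qquad h(x)=Wz(x)\in\mathbb R^r,$$
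where $z$ is the output of $L\ge1$ nonlinear layers of width $l\gg r$. Appendix A gives the details and Assumptions 1–4, which hold throughout. We set $\beta=r/\gamma$.

The NTK is $\Theta_\theta(x,x')=\nabla f_\theta(x)\cdot\nabla f_\theta(x')$ (Jacot et al., 2018). Let $\Sigma$ be the infinite-width limit of $z(x)\cdot z(x')$ at initialization, and let $\mathcal H$ be its reproducing kernel Hilbert space. Define
$$\mathcal K=\Big\{\textstyle\sum_j g_j\otimes g_j:\ \sum_j\|g_j\|_{\mathcal H}^2<\infty\Big\}.$$
The space $\mathcal H$ contains all polynomials, so $\mathcal K$ is uniformly dense among continuous positive semidefinite kernels. We write $\|\cdot\|$ for the $L^2(\mu)$ norm of a function and the operator norm of a linear or multilinear map.

Linearizing the *inner* loop at a function $f$ and a kernel $\Theta$ gives the prediction
$$f(x_0)+\alpha^\top(Y'-f(X')),\qquad \alpha=\lambda\sum_{j<\tau}(I-\lambda A)^j\,\Theta(X',x_0),\quad A=\Theta(X',X')+\rho I.\tag{2}$$
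With $\delta=f-\bar g$, its risk splits as
$$R(f,\Theta)=R_0(\Theta)+R_1(\delta,\Theta),\qquad R_0(\Theta)=R(\bar g,\Theta),\quad R_1=\tfrac12\mathbb E\big(\delta(x_0)-\alpha^\top\delta(X')\big)^2 .$$
No label-independent correction to (2) has risk below $R_0(\Theta)$. In particular, $R_0$ of the initial NTK is a floor for the MNK predictor.

Fix $\delta_0\in(0,\frac12]$. All results are conditional on a set $\mathcal I$ of initializations with probability at least $1-\delta_0$, and hold for all sufficiently small $\gamma$. Constants $C$ may depend on the problem, including $d$, $m$, $L$ and $\delta_0$, but not on $\gamma$ or the widths. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ with everything else fixed.

### 3.1 The Plateau

**Theorem 1 (Plateau).** *In either regime, if $t=o(r)$, then*
$$\mathbb E\,\mathcal L(\theta_t)\ge\mathbb E\,R_0(\Theta_{\theta_0})-o(1).$$
*Moreover, $\mathbb E\,\mathcal L(\theta_t)\ge R^*-o(1)$ for all $t\le r^2$.*

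### 3.2 Global Convergence Theorem

The first ingredient is a first-order optimality condition over the whole cone of kernels. Put $\kappa=1/(10+3d(m+1))$, and write $DR_0$ for the derivative of $R_0$.

**Lemma 1 (Variational Inequality).** *Let $q$ be a sufficiently large absolute constant and $T=r\gamma^{-q}$. In either regime, for each $\Theta^\circ\in\mathcal K$ there is a constant $C$ such that, at $\hat\theta$ and for large $r$,*
$$\mathbb E R_1\le C\gamma^{q-1},\qquad \mathbb E\big[DR_0(\Theta)[\Theta-\Theta^\circ]+\gamma Z/4\big]\le C\gamma^{1-\kappa}.$$
*Here $Z\ge0$ is defined in (11) and controls the size of $\Theta$.*

In regime (O), $R_0$ is convex, so this is enough. In regime (P), $\alpha$ is close to the ridge weights $\alpha^\infty=A^{-1}\Theta(X',x_0)$. The corresponding risk $R_0^\infty$ need not be convex, but it decreases along every segment toward
$$\Theta^*=\tfrac\rho\nu\Lambda .$$

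**Lemma 2 (Descent toward the Covariance).** *For every bounded positive semidefinite kernel $\Theta$, with $u=B(\alpha^\infty-\alpha^*)$,*
$$\mathcal D(\Theta):=DR_0^\infty(\Theta)[\Theta-\Theta^*]=\frac\rho\nu\,\mathbb E[u^\top A^{-1}u]\ \ge\ \frac{2\rho\,(R_0^\infty(\Theta)-R^*)}{\rho+m\|\Theta\|_\infty}.$$

*Proof.* Completing the square gives $R_0^\infty-R^*=\frac12\mathbb E[u^\top B^{-1}u]$. Hence $DR_0^\infty[\dot\Theta]=\mathbb E[u^\top D\alpha^\infty[\dot\Theta]]$, where
$$D\alpha^\infty[\dot\Theta]=A^{-1}\big(\dot\Theta(X',x_0)-\dot\Theta(X',X')\alpha^\infty\big).$$
This equals $\rho A^{-1}\alpha^\infty$ for $\dot\Theta=\Theta$, and $A^{-1}(\rho\alpha^\infty-\frac\rho\nu u)$ for $\dot\Theta=\Theta^*$. Subtracting proves the identity. The inequality follows from $\|A\|\le\rho+m\|\Theta\|_\infty$ and $B\succeq\nu I$. ∎

**Theorem 2 (Global Convergence).** *Let $T=r\gamma^{-q}$.*

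*(a) In regime (O), for each $\Theta^\circ\in\mathcal K$ there is a constant $C$ with*
$$\limsup_{r\to\infty}\mathbb E\,\mathcal L(\hat\theta)\le R_0(\Theta^\circ)+C\gamma^{1/3}.$$
*Thus, as $\gamma\to0$, MAML attains the infimum of $R(f,\Theta)$ over all $f$ and all continuous positive semidefinite $\Theta$.*

*(b) In regime (P), if $\Lambda\in\mathcal K$, then*
$$\limsup_{r\to\infty}\mathbb E\,\mathcal L(\hat\theta)\le R^*+C\gamma^{1/3}.$$

*Proof sketch.* At a random time, the law of $\theta_t$ nearly satisfies the integration-by-parts identities of the Gibbs measure. We test these identities on perturbations that move $f$ toward $\bar g$, shrink $\Theta$, and add $\Theta^\circ$ to it. This gives Lemma 1. Convexity or Lemma 2 then finishes the proof (Appendix D).

A single inner step is already within a factor of optimal that depends only on the signal-to-noise ratio.

**Corollary 1.** *In regime (O), let $\Lambda\in\mathcal K$ and $\bar\nu=\nu+\sup_x\Lambda(x,x)$. Then*
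$$\limsup_{r\to\infty}\mathbb E\,\mathcal L(\hat\theta)-\tfrac\nu2\le\tfrac{\bar\nu}{\nu}\big(R^*-\tfrac\nu2\big)+C\gamma^{1/3}.$$

**Proposition 1 (Finitely Many Tasks).** *There is $C'$, independent of $r$, such that for $\eta=r^{-C'}$ and $N=r^{C'}$ the output of Algorithm 1 is within total variation distance $o(1)$ of $\hat\theta$.*

**Remarks.** Hence Theorem 2, with the loss truncated at any constant level, holds for Algorithm 1 with a number of tasks polynomial in $r$. So do the results of Section 4.1.

## 4 What Gradient-Based Meta-Learning Learns

### 4.1 The NTK as a Learned Prior

**Theorem 3 (Recovery of Mean and Covariance).** *In the setting of Theorem 2(b), for large $r$ and with probability at least $1-C\gamma^\kappa$,*
$$\|f_{\hat\theta}-\bar g\|\le C\gamma^\kappa,\qquad \sup_{x,x'\in\mathbb S}\Big|\Theta_{\hat\theta}(x,x')-\frac\rho\nu\Lambda(x,x')\Big|\le C\gamma^\kappa .$$

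**Remarks.** The output of the network stores the prior mean, and its Jacobian stores the prior covariance. The algorithm is not told $\nu$: the NTK rescales itself until the given $\rho$ is the correct amount of regularization. All of this holds even with one support example per task.

Split the NTK as $\Theta=\Theta^{\rm head}+\Theta^{\rm body}$, where $\Theta^{\rm head}(x,x')=h(x)\cdot h(x')/r$ is the contribution of $a$. At initialization, both parts have order one.

**Corollary 2 (Feature Reuse).** *In the setting of Theorem 3, let $r\to\infty$ and then $\gamma\to0$. Then $\Theta^{\rm body}\to0$ and $\Theta^{\rm head}\to\frac\rho\nu\Lambda$, uniformly and in probability.*

So although the inner loop updates every layer, only the head affects the prediction (2) in the end.

### 4.2 A Quadratic Example

Wang, Sun and Li illustrate the MNK with random multiples of a quadratic in one dimension. Consider a centered version in dimension $d$. Let $\mu$ be uniform and $g=\zeta Y$, with $\zeta\sim N(0,1)$ and $Y(x)=\sqrt{d(d+2)}\,x^{(1)}x^{(2)}$. Then $\mathbb EY^2=1$, $\mathbb EY^4\le9$ and $\Lambda\in\mathcal K$.

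With $f=\bar g=0$, the prediction (2) lies in the span of the $m$ functions $\Theta(\cdot,x_i)$. At initialization, the law of this span is rotation invariant, also conditionally on $\mathcal I$. The function $Y$ lies in the irreducible space of degree-two harmonics, of dimension $d_2=(d-1)(d+2)/2$. By Schur's lemma, the span captures at most $m/d_2$ of $\|Y\|^2$ on average. Theorem 1 gives
$$\mathbb E\,\mathcal L(\theta_t)-\tfrac\nu2\ge\tfrac12(1-m/d_2)-o(1)\qquad\text{for }t=o(r).$$
On the other hand, the affine predictor $Y(x_0)\frac1m\sum_iY(x_i)y_i$ has excess loss at most $(8+\nu)/(2m)$. It equals (2) in regime (O) for the kernel $Y\otimes Y/(\lambda m)$. So in either regime, Theorem 2 gives
$$\mathbb E\,\mathcal L(\hat\theta)-\tfrac\nu2\le\frac{8+\nu}{2m}+C\gamma^{1/3}+o(1).$$
In one training run, the number of shots needed drops from order $d^2$ to a constant, at a time proportional to $r$.

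## 5 Conclusion

For the networks studied here, the kernel regime of GBML is a plateau. At times proportional to the embedding width, meta-training optimizes the NTK globally, and with a proximal inner loop it recovers the task covariance.

The results have limits. The proof needs injected noise and a linear embedding layer that is narrower than the layers below it. The required width is not quantified, and the constants depend on $d$. For non-Gaussian tasks, $R^*$ can exceed the Bayes risk. Noiseless training, equal widths, and multi-step MAML without a proximal term remain open.

## A Neural Network Setup

Let $z^0=(x,1)$. For $k=1,\dots,L$, let
$$u^k=U^kz^{k-1}\in\mathbb R^l,\qquad z^k=(\sigma(u^k)/\sqrt l,\,1).$$
Put $z=z^L$ and $\theta=(a,W,U)$.

**Assumption 1 (Inputs).** $d\ge2$, and $\mu$ dominates a positive multiple of the uniform law on $\mathbb S$.

**Assumption 2 (Tasks).** $\bar g$ is continuous, $\sup_x\mathbb E|g(x)|^k<\infty$ for all $k$, and the noise is i.i.d. with all moments finite.

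**Assumption 3 (Activation).** $\sigma$ is smooth and not affine, and each of its derivatives of order at least one is bounded. Examples are tanh, softplus and GELU.

**Assumption 4 (Widths).** $l=r^{k_0}$ for a fixed integer $k_0\ge6$.

The limit kernel $\Sigma=\Sigma^L$ is given by $\Sigma^0=1+x\cdot x'$ and $\Sigma^k=1+\mathbb E\,\sigma(G(x))\sigma(G(x'))$, where $G$ is a centered Gaussian process with covariance $\Sigma^{k-1}$. By Assumption 3, the Hermite coefficients of $\sigma$, at any scale, decay faster than every power, and infinitely many are nonzero. By induction on $k$,
$$\Sigma(x,x')=\sum_{j\ge0}c_j(x\cdot x')^j,\qquad c_j>0,\qquad \sum_jj^nc_j<\infty\ \text{ for all }n.$$
Thus $\mathcal H$ contains all polynomials, and $\Sigma$ has infinite rank on $L^2(\mu)$. Each $g\in\mathcal H$ is $C\|g\|_{\mathcal H}$-Lipschitz.

Write $s=|a|^2/r$, $\hat a=a/|a|$ and $\hat\Sigma(x,x')=z(x)\cdot z(x')$. Let $J(x)$ be the Jacobian of $z(x)$ in $U$. Then
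$$\Theta^{\rm body}(x,x')=s\hat\Sigma(x,x')+\nabla_Uf(x)\cdot\nabla_Uf(x'),\qquad\nabla_Uf=\sqrt s\,J^\top W^\top\hat a.\tag{3}$$
So $\Theta^{\rm body}$ is quadratic in $a$, and both $f$ and $\Theta^{\rm body}$ depend on $W$ only through $W^\top\hat a$.

## B Related Works

### B.1 Related Works on Supervised Learning and Optimization

Huang and Yau (2020) show that the NTK moves at a speed inversely proportional to the width. Our bounds on higher derivatives follow the Hessian argument of Liu et al. (2020).

Time-averaged Fisher information as a measure of stationarity comes from Balasubramanian et al. (2022). Proposition 1 uses the Girsanov comparison as in Raginsky et al. (2017). Mean-field Langevin theory also scales the inverse temperature with the width (Nitanda et al., 2022; Chizat, 2022). It assumes a convex functional, and its general time bounds are exponential in $1/\gamma$. Our shrinking and growing perturbations are averaged analogues of the optimality conditions for the factorization of Burer and Monteiro (2003).

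### B.2 Related Works on Meta-Learning Theory

For nonlinear networks, the guarantees of Wang, Sun and Li (2020), H. Wang et al. (2022) and L. Wang et al. (2020) rely on linearization near the initialization. So do the bilevel rates of El Khoury et al. (2026). Yang and Hu (2021) found empirically that MAML performs poorly in the NTK limit. Finn and Levine (2018) prove a representation theorem, which does not address training. Collins et al. (2024) prove feature recovery for multi-task pretraining of two-layer ReLU nets on a specific family of tasks.

Saunshi et al. (2020), Collins et al. (2022) and Yüksel et al. (2024) show that GBML learns a shared subspace, for two-layer *linear* nets and linear tasks. Saunshi et al. also prove a lower bound for convex meta-learning, in the spirit of our plateau. Yüksel et al. leave open nonzero means, general covariances, general inputs and finitely many tasks. Our setting allows these, for a different training algorithm and under Assumption 1. Arnold et al. (2021) observe that adding linear layers at the top helps MAML.

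The optimality of the prior covariance as a kernel is classical. Closest to Lemma 2 is Jin et al. (2024), who prove it for generalized ridge regression by differentiating along Riemannian geodesics. They estimate the covariance with a separate moment method.

## C Helper Lemmas

We write $M$ for any quantity $C\gamma^{-c}$ with an absolute exponent $c$ that does not depend on $q$. The notation $\pm E$ means an error of absolute value at most $E$.

A function is *tame* if it is bounded by $C'(r+|\theta|)^{C'}$, with $C'$ independent of $r$. The functions $f$, $\Theta$, $\mathcal L$, $R_0$, $R_1$ and their derivatives are tame. The same holds for per-task losses, up to a polynomial factor in the labels.

### C.1 Typical Parameters

Let $P_n$ be the orthogonal projection, for the uniform law, onto polynomials of degree at most $n$. Its rank is $p_n\le(n+1)^d$. By the addition formula, $\|P_n\psi\|_\infty\le\sqrt{p_n}\,\|\psi\|_{L^2({\rm unif})}$.

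Let $\Pi_n$ be the orthogonal projection of $\mathbb R^{l+1}$ onto the span of $\{(P_nz)(x):x\in\mathbb S\}$. It depends only on $U$ and has rank at most $p_n$. Set
$$n_0=\lceil\gamma^{-\kappa/d}\rceil,\qquad n_1=\lceil r^{1/(4d)}\rceil,\qquad\epsilon_n^2=\sum_{j>n}c_j+4p_nr^{-2}.$$
Then $p_{n_0}\le C\gamma^{-\kappa}$, $p_{n_1}\le Cr^{1/4}$ and $\epsilon_{n_1}=O(r^{-7/8})$. Also $\epsilon_{n_0}\le C_k\gamma^k+o(1)$ for every $k$.

**Lemma 3.** *Fix $c_*\ge1$ and $\gamma\in(0,1]$. For large $r$, the set $\mathcal G$ of parameters satisfying the following for all $x,x'$ has standard Gaussian measure at least $1-e^{-c_*\beta}$.*

1. *$\|U^k\|,\|W\|\le C\sqrt l$, $\ e^{-C/\gamma}\le s\le C/\gamma$, and $\|\hat\Sigma-\Sigma\|_\infty\le r^{-2}$.*
2. *$|h(x)|\le C\sqrt\beta$. For $n\in\{n_0,n_1\}$, $\|W\Pi_n\|\le C\sqrt\beta$. Both $\zeta=(z-P_nz)(x)$ and $\zeta=(I-\Pi_n)z(x)$ satisfy $|\zeta|\le\epsilon_n$ and $|W\zeta|\le C\sqrt\beta\,\epsilon_n$.*
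3. *Within distance $r^{1/4}$ of $\theta$, $\|\nabla^2f(x)\|=O(r^{-1/2})$ and $\|\nabla^3f(x)\|,\|\nabla^4f(x)\|=O(r^{-7/4})$.*
4. *$|\nabla_Uf(x)-\nabla_Uf(x')|\le C\sqrt s\,(|x-x'|+1/r)$.*

*Proof.* The bounds on operator norms and on $s$ are standard Gaussian and chi-square tail bounds. Write $\mathrm d^j$ for the $j$-th derivative in the parameters. Given the operator norm bounds, induction on $k$ with the inequality $|v\odot v'|\le|v||v'|$ gives
$$|z^k|\le C,\qquad\|\mathrm d^ju^k\|\le C,\qquad\|\mathrm d^jz^k\|\le C/\sqrt l\quad(1\le j\le4),\qquad\|\mathrm dh\|\le C.\tag{4}$$
It also shows that $z^k$ and $u^k/\sqrt l$ are $C$-Lipschitz in $x$. Every random quantity to which we apply concentration below is then $O(l)$-Lipschitz in the inputs. So it suffices to take union bounds over a net of mesh $l^{-2}$, which has polynomially many points.

*Item 1.* Given the earlier layers, $z^k(x)\cdot z^k(x')-1$ is an average of $l$ i.i.d. sub-exponential variables. By Gaussian interpolation, their mean is a locally Lipschitz function of the previous $2\times2$ Gram matrix. Bernstein's inequality, applied layer by layer, gives accuracy $r^{-2}$ with failure probability $e^{-\Omega(l/r^4)}\le e^{-\Omega(r^2)}$.

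*Item 2.* The number $|(z-P_nz)(x)|^2$ is the value at $(x,x)$ of $(I-P_n)^{\otimes2}\hat\Sigma$. This operator annihilates $(x\cdot x')^j$ for $j\le n$. It does not increase the diagonal of the other powers, which are rotation invariant and positive semidefinite. Its sup-norm operator norm is at most $4p_n$. This bounds the first $\zeta$, and the second is a projection of the first. The remaining bounds follow from Gaussian concentration in $W$ given $U$, at deviation $C\sqrt\beta$.

*Item 3.* Let $\Xi_k=\mathrm{diag}\,\sigma'(u^k)$, and let $\tilde U^k$ be $U^k/\sqrt l$ without its bias column. Fix a row $W_i$. Let $w^L$ consist of the first $l$ entries of $W_i/\sqrt l$, and put $w^{k-1}=\tilde U^{k\top}\Xi_kw^k$. Then $|w^k|\le C$. Given $U$, each entry of $w^k$ is Gaussian with variance at most $C/l$. So $|w^k|_\infty\le C\sqrt{\beta/l}$ with the required probability.

For $|\theta'-\theta|\le r^{1/4}$, the bounds (4) still hold, and
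$$|w^{k-1}(\theta')-w^{k-1}(\theta)|\le C|w^k(\theta')-w^k(\theta)|+Cr^{1/4}\big(l^{-1/2}+|w^k(\theta)|_\infty\big).$$
Hence $|w^k|_\infty=O(r^{3/4}l^{-1/2})=O(r^{-9/4})$ on this ball.

Now take $2\le j\le4$ and unit directions. The vector $\mathrm d^j\sigma(u^k)-\Xi_k\mathrm d^ju^k$ is a sum of entrywise products of at least two vectors of bounded length, so it has bounded $\ell_1$ norm. Therefore
$$w^k\cdot\mathrm d^j\sigma(u^k)=w^{k-1}\cdot\mathrm d^j\sigma(u^{k-1})+O(l^{-1/2}+|w^k|_\infty),$$
with no first term when $k=1$. Terms of $\mathrm d^jh_i$ that differentiate $W_i$ are $O(l^{-1/2})$. So $\|\mathrm d^jh_i\|=O(r^{-9/4})$ and $\|\mathrm d^jh\|=O(r^{-7/4})$. Differentiating $f=a^\top h/\sqrt r$ gives item 3.

*Item 4.* The $k$-th block of $J$ is $l^{-1/2}(\Xi_L\tilde U^L\cdots\tilde U^{k+1}\Xi_k)\otimes z^{k-1}$. Since $\|\Xi_k(x)-\Xi_k(x')\|_F\le C\sqrt l\,|x-x'|$, we get $\|J(x)-J(x')\|_F\le C|x-x'|$. Also $\|J\|\le C/\sqrt l$. Given $(a,U)$, the vector $W^\top\hat a$ is standard Gaussian, so Gaussian concentration in (3) gives item 4. ∎

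We record the consequences that we need. On $\mathcal G$,
$$\|\Theta^{\rm body}\|_\infty\le Cs,\qquad\|\Theta\|_\infty\le C/\gamma,\qquad|\nabla_\theta\Theta(x,x')|=O(r^{-1/2}),\qquad\|f\|_\infty\le Cr^{1/8}\|f\|+o(1).\tag{5}$$
The last bound comes from splitting $f$ into $P_{n_1}f$ and a remainder controlled by item 2.

Next, each $g\in\mathcal H$ has a vector $b_g$, depending only on $U$, with
$$|b_g|\le\|g\|_{\mathcal H},\qquad\|b_g^\top z-g\|_\infty=O(r^{-7/8})\,\|g\|_{\mathcal H}\ \text{ on }\mathcal G.\tag{6}$$
To see this, view kernels as operators on $L^2(\mu)$ and write $g=\Sigma^{1/2}\psi$ with $\|\psi\|=\|g\|_{\mathcal H}$. By the polar decomposition of $b\mapsto b^\top z$, we have $\hat\Sigma^{1/2}\psi=b_g^\top z$ with $|b_g|\le\|\psi\|$. The $L^2$ error is at most $\|\hat\Sigma-\Sigma\|^{1/2}\|\psi\|\le\|\psi\|/r$. Splitting with $P_{n_1}$ gives (6), because both remainders are at most $\epsilon_{n_1}\|\psi\|$.

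Finally, in regime (P) we have $\lambda\|A\|\le1$ on $\mathcal G$, and $\alpha=(I-(I-\lambda A)^\tau)\alpha^\infty$. Hence
$$|\alpha-\alpha^\infty|\le Me^{-\rho/\gamma},\qquad|D\alpha[\dot\Theta]-D\alpha^\infty[\dot\Theta]|\le Me^{-\rho/\gamma}\|\dot\Theta\|_\infty.\tag{7}$$

### C.2 Linearization of the Inner Loop

We need (2) to remain accurate after differentiation along directions of length $\sqrt r$.

**Lemma 4.** *Fix $\lambda,\tau,\rho$ and $K$. Uniformly over $\theta\in\mathcal G$ with $\|f\|\le K$, we have $\mathcal L=R(f,\Theta)+o(1)$.*

*Moreover, let $\mathcal A=\partial_\xi+\sum_k\partial_{e_k}^2$, with directions held constant under differentiation. Suppose that $|\xi|^2+\sum_k|e_k|^2=O(r)$ and $\|\sum_ke_ke_k^\top\|=O(1)$. Suppose also that, at $\theta$, $\partial_{e_k}f\equiv0$ and $\|\mathcal Af\|_\infty=O(r^{1/8})$. Then*
$$\mathcal A\mathcal L=DR(f,\Theta)[\mathcal Af,\mathcal A\Theta]+o(1).$$

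*Proof.* For a tensor-valued function $\psi$ of the parameters, define at $\theta$
$$[\psi]=\|\psi\|+\|\mathcal A\psi\|+\Big(\sum_k\|\partial_{e_k}\psi\|^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $[\psi\psi']\le2[\psi][\psi']$ for any bilinear product of norm at most one. Put $Q=r^{1/8}$. By (5) and Lemma 3, $[f(x)]=O(Q)$ and $[\nabla f(x)]=O(1)$.

Tasks with some $|y_i|>Q$ have probability smaller than every power of $r$. By the polynomial bounds, they contribute $o(1)$. Consider any other task.

Suppose a displacement $\Delta(\theta)$ has $[\Delta]=O(Q)$. Item 3 and the chain rule give
$$[\nabla^2f_{\theta+t\Delta}(x)]=O(r^{-1/2}+r\cdot r^{-7/4})=O(r^{-1/2})\qquad(0\le t\le1).$$
Taylor's formula with integral remainder then yields
$$[\nabla f_{\theta+\Delta}-\nabla f_\theta]=O(Qr^{-1/2}),\qquad[f_{\theta+\Delta}-f_\theta-\nabla f_\theta\cdot\Delta]=O(Q^2r^{-1/2}).$$

The inner displacements satisfy $\Delta_0=0$ and
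$$\Delta_{j+1}=(1-\lambda\rho)\Delta_j-\lambda\sum_{i=1}^m\big(f_{\theta+\Delta_j}(x_i)-y_i\big)\nabla f_{\theta+\Delta_j}(x_i).$$
By induction over the $\tau$ steps, $[\Delta_j]=O(Q)$, and $\Delta_j$ differs from its linearized version by $O(Q^2r^{-1/2})$ in $[\cdot]$. The same bound holds for the difference between $F_\theta$ and (2). So the two losses differ by $O(Q^3r^{-1/2})=o(1)$ in $[\cdot]$.

It remains to apply the chain rule to $R(f,\Theta)$. Since $\partial_{e_k}f=0$, the only second-order terms contain two derivatives of $\Theta$. By (5) and the bound on $\|\sum_ke_ke_k^\top\|$, they total $O(Q^2/r)$. ∎

### C.3 The Loss Controls the Mean

**Lemma 5.** *On $\mathcal G$, $s^2\|\delta\|^2\le MR_1$ in both regimes. In regime (P), also $\|\delta\|^2\le MR_1$.*

*Proof.* In regime (O), let $w=\Theta\delta$, viewing $\Theta$ as an integral operator. The bias–variance decomposition gives
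$$2R_1=\|\delta-\lambda mw\|^2+\lambda^2m\,\mathbb E_x\|\delta(x)\Theta(\cdot,x)-w\|^2.$$
If $\|w\|\le\|\delta\|/(2\lambda m)$, the first term suffices, since $s\le M$.

Otherwise, let $P$ project onto $w^\perp$. The squared distance from $w$ to the line through $\Theta(\cdot,x)$ is at least $\|w\|^2\|P\Theta(\cdot,x)\|^2/\|\Theta\|_\infty^2$. Further, $\mathbb E_x\|P\Theta(\cdot,x)\|^2=\|P\Theta\|_{\rm HS}^2$ is at least the square of the second eigenvalue of $\Theta$. Since $\Theta\succeq s\hat\Sigma$, that eigenvalue is at least $s/C$. So the second term suffices.

In regime (P), let $\bar A$ be the matrix $\Theta+\rho I$ on all $m+1$ inputs, and let $\vec\delta=(\delta(x_i))_{i=0}^m$. Block inversion gives
$$\delta(x_0)-\alpha^{\infty\top}\delta(X')=(\bar A^{-1}\vec\delta)_0/(\bar A^{-1})_{00},\qquad(\bar A^{-1})_{00}\le1/\rho .$$
By exchangeability, the mean square of this quantity is at least $\frac{\rho^2}{m+1}\mathbb E|\bar A^{-1}\vec\delta|^2\ge\|\delta\|^2/M$. By (7), the same holds with $\alpha$ in place of $\alpha^\infty$ when $\gamma$ is small. ∎

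On $\mathcal G$, both $\alpha$ and $D\alpha$ are bounded by $M$. Cauchy–Schwarz and Lemma 5 give
$$|DR_0[\dot\Theta]|\le M\|\dot\Theta\|_\infty,\qquad|D_\delta R_1[\dot f]|\le M\sqrt{R_1}\,\|\dot f\|,\qquad|D_\Theta R_1[\dot\Theta]|\le\frac{MR_1}s\|\dot\Theta\|_\infty.\tag{8}$$
Also $D_\delta R_1[\delta]=2R_1$.

### C.4 The Outer Loop

Define $\mathcal I$ as the set of Lemma 3 for $\gamma=c_*=1$, intersected with $\{\|f\|\le K_0\}$. Since $\mathbb E\|f\|^2\le C$ at initialization, a constant $K_0$ makes its probability at least $1-\delta_0$. When $\mu$ is uniform, $\mathcal I$ is invariant under rotations of the input.

On $\mathcal I$ we have $\|\Theta\|_\infty\le C$ and $|\alpha|\le C$. So Lemma 4 gives $\mathcal L\le\mathcal L_0$ there for large $r$, with $\mathcal L_0$ independent of $\gamma$. From now on, $\mathcal G$ is the set of Lemma 3 for the actual $\gamma$ and $c_*=\mathcal L_0+1$.

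Let $p_t$ be the density of $\theta_t$ given $\theta_0\in\mathcal I$, and let $\varphi$ be the standard Gaussian density. Put $\omega=\beta/T=\gamma^{q-1}$.

**Lemma 6.**

*(a) $p_t\le2e^{\beta(\mathcal L_0-\mathcal L)}\varphi$ for all $t$.*

*(b) If $\psi$ is smooth and $\psi,\nabla\psi$ are tame, then*
$$|\mathbb E\psi(\theta_t)-\mathbb E\psi(\theta_0)|^2\le Ct\,\sup_{t'\le t}\mathbb E|\nabla\psi(\theta_{t'})|^2.$$

*(c) Let $\xi$ be a measurable vector field such that each $\xi_i$ is smooth in $\theta_i$, and $\xi_i,\partial_i\xi_i$ are tame. At $\hat\theta$,*
$$\Big|\mathbb E\big[\partial_\xi\mathcal L+\beta^{-1}(\theta\cdot\xi-\operatorname{div}\xi)\big]\Big|\le\frac{\mathbb E|\xi|^2}{2\beta}+C\omega.$$

*(d) Let $S\succeq0$ be a bounded measurable matrix that acts on the $W$-coordinates and depends only on $(a,U)$. At $\hat\theta$,*
$$\mathbb E\operatorname{tr}(S\nabla^2\mathcal L)\ge-\beta^{-1}\mathbb E\operatorname{tr}S-C\omega\sup\|S\|.$$

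*Proof.* The diffusion (1) is reversible for $\pi=e^{-\beta\mathcal L}\varphi/\mathcal Z$, where $\mathcal Z\le1$. Put
$$v_t=\beta^{-1}\nabla\log(p_t/\pi)=\nabla\mathcal L+\beta^{-1}(\theta+\nabla\log p_t).$$
We use the following standard facts about a reversible diffusion with a smooth positive invariant probability density (Bakry et al., 2014, Chapters 3 and 5). It does not explode, $\sup p_t/\pi$ is non-increasing, $\partial_tp_t=\operatorname{div}(p_tv_t)$, and
$$\beta\int_0^\infty\mathbb E|v_t(\theta_t)|^2dt\le\mathrm{KL}(p_0\,\|\,\pi).$$

Here $p_0/\pi\le2\mathcal Ze^{\beta\mathcal L_0}$. This proves (a) and gives $\int_0^\infty\mathbb E|v_t|^2dt\le\mathcal L_0+1$. Part (b) follows from $\frac d{dt}\mathbb E\psi=-\mathbb E[\nabla\psi\cdot v_t]$ and Cauchy–Schwarz.

At the random time, $v=v_{\hat t}(\hat\theta)$ satisfies $\beta\,\mathbb E|v|^2\le C\omega$. Integration by parts, justified by the Gaussian tails in (a), gives
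$$\mathbb E[v\cdot\xi]=\mathbb E\big[\partial_\xi\mathcal L+\beta^{-1}(\theta\cdot\xi-\operatorname{div}\xi)\big].$$
Young's inequality proves (c). For (d), take $\xi=SG$ with $G=\nabla\mathcal L+\theta/\beta$. The identity becomes
$$\beta^{-1}\mathbb E\operatorname{tr}(S\nabla G)=\mathbb E[G^\top SG-v^\top SG]\ge-\tfrac14\mathbb E[v^\top Sv],$$
which is (d). ∎

**Lemma 7 (Confinement).** *There is $K$, independent of $r$, such that for all $t\le r^2$, with probability $1-e^{-\Omega(r)}$, $\theta_t$ lies in*
$$\mathcal G'=\mathcal G\cap\{\mathcal L\le\mathcal L_0+1\}\cap\{\|f\|\le K\}.$$
*The complement of $\mathcal G'$ contributes $e^{-\Omega(r)}$ to the expectation of any tame function.*

*Proof.* By Lemma 6(a), the complements of the first two sets have probability at most $2e^{-\beta}$ each. The same bound and Gaussian concentration of $|\theta|$ show that tame functions have moments polynomial in $r$.

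By Lemma 5 and $s\ge e^{-C/\gamma}$, we can choose $K\ge2K_0$ so that $R_1\ge\mathcal L_0+2$ on $\mathcal G\cap\{\|f\|\ge K/2\}$. By Lemma 4, the shell $\{K/2\le\|f\|\le K\}$ is then disjoint from $\mathcal G\cap\{\mathcal L\le\mathcal L_0+1\}$. So the shell has probability at most $4e^{-\beta}$ at every time.

Let $\psi\in[0,1]$ be a smooth function of $\|f\|^2$ that equals $1$ for $\|f\|\le K/2$ and $0$ for $\|f\|\ge K$. Its gradient is tame and supported on the shell, and $\psi(\theta_0)=1$. Lemma 6(b) gives $\mathbb E\psi(\theta_t)\ge1-e^{-\Omega(r)}$. The last claim follows from Cauchy–Schwarz. ∎

## D Proof of Global Convergence

### D.1 Proof of Theorem 1

By Lemmas 4 and 7, for $t\le r^2$,
$$\mathbb E\mathcal L(\theta_t)\ge\mathbb ER_0(\Theta_{\theta_t})-o(1)\ge R^*-o(1).$$
By (5) and (8), the function $\theta\mapsto R_0(\Theta_\theta)$ has gradient $O(r^{-1/2})$ on $\mathcal G$. Lemma 6(b) shows that its expectation changes by $O(\sqrt{t/r})$ up to time $t$. ∎

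### D.2 Proof of Lemma 1

All expectations are at $\hat\theta$. By Lemma 7, we may evaluate tame integrands on $\mathcal G'$ at a cost of $o(1)$. There $R_0+R_1\le\mathcal L_0+2$. Each perturbation below meets the size conditions of Lemma 4, by Lemma 3, (5) and (6).

**Step I. Moving the mean.** Choose polynomials $g_r\to\bar g$ uniformly, slowly enough that $\|g_r\|_{\mathcal H}\le\log r$. Let
$$w=\Pi_{n_1}\big(W^\top\hat a-b_{g_r}/\sqrt s\big).$$
Let $\xi$ move $W$ by $\hat aw^\top$ when $s$ satisfies the lower bound of Lemma 3, and set $\xi=0$ otherwise. Everywhere,
$$\operatorname{div}\xi\le p_{n_1}=o(\beta),\qquad\theta\cdot\xi\ge\tfrac12|\xi|^2-O(\log^2r).$$

On $\mathcal G'$, item 2 of Lemma 3 and (6) give $\partial_\xi f=\sqrt s\,w^\top z=\delta+o(1)$ uniformly. The kernel barely moves:
$$\partial_\xi\Theta^{\rm head}=\frac{f\otimes\partial_\xi f+\partial_\xi f\otimes f}{rs}=o(1),\qquad\partial_\xi\Theta^{\rm body}=O(|w|/\sqrt l)=o(1).$$
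So $\partial_\xi\mathcal L=2R_1+o(1)$. In Lemma 6(c), the terms in $|\xi|^2$ cancel. For large $r$, this leaves
$$\mathbb ER_1\le C\omega.\tag{9}$$

**Step II. The head is rarely tiny.** The last bound in (8) is weak when $s$ is small. We therefore introduce the weight
$$\chi=\frac{s}{s+\sqrt\omega},$$
which satisfies $\chi/s\le\omega^{-1/2}$, $(1-\chi)s\le\sqrt\omega$ and $0\le s\chi'(s)\le\frac14$.

Moving $a$ in the direction $a$ changes $f$ by $f=\delta+\bar g$ and changes $\Theta$ by $2\Theta^{\rm body}$. By (5) and (8), on $\mathcal G'$,
$$a\cdot\nabla_a\mathcal L=2DR_0[\Theta^{\rm body}]\pm M\sqrt{R_1}+o(1),\qquad|DR_0[\Theta^{\rm body}]|\le Ms.\tag{10}$$

Let $\xi$ move $a$ by $(1-\chi)a$. Then $\operatorname{div}\xi\ge r(1-\chi)-1$, while $\theta\cdot\xi$ and $|\xi|^2$ are at most $r\sqrt\omega$. Lemma 6(c), (9) and (10) give $\gamma\,\mathbb E(1-\chi)\le M\sqrt\omega$. Enlarging $M$,
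$$\mathbb E(1-\chi)\le M\sqrt\omega.$$

**Step III. Shrinking the kernel.** Define
$$\tilde W=(I-\hat a\hat a^\top)W\Pi_{n_0},\qquad Z=s+\|\tilde W\|_F^2/r.\tag{11}$$
We have $h-\tilde Wz=\hat af/\sqrt s+(I-\hat a\hat a^\top)W(I-\Pi_{n_0})z$. So on $\mathcal G'$, for every fixed $k$ and large $r$,
$$\sup_x\frac{|h(x)-\tilde Wz(x)|}{\sqrt r}\le C_k\gamma^k,\qquad\|\Theta\|_\infty\le C(1+Z),\qquad Z\le M.\tag{12}$$

Since $\tilde W^\top\hat a=0$, moving $W$ by $\tilde W$ leaves $f$ and $\Theta^{\rm body}$ unchanged. By (12), it changes $\Theta^{\rm head}$ by $2\Theta^{\rm head}\pm C_k\gamma^k$, for every fixed $k$.

Let $\xi$ move $(a,W)$ by $\chi\cdot(a,\tilde W)$. By (8) and (10), with $k$ large enough,
$$\partial_\xi\mathcal L=2\chi DR_0[\Theta]\pm\big(M\sqrt{R_1}+MR_1/\sqrt\omega+C\gamma\big).$$
Also $|\xi|^2\le\theta\cdot\xi=\chi rZ$ and $\operatorname{div}\xi\le r(1+p_{n_0})+1$. Lemma 6(c) and (9) give
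$$\mathbb E\big[\chi\,(2DR_0[\Theta]+\gamma Z/2)\big]\le C\gamma^{1-\kappa}+M\sqrt\omega.\tag{13}$$

**Step IV. Growing the kernel.** Write $\Theta^\circ=\sum_jg_j\otimes g_j$, and take
$$S=\chi\,(I-\hat a\hat a^\top)\otimes\sum_jb_{g_j}b_{g_j}^\top,\qquad\mathcal A=\operatorname{tr}(S\nabla_W^2).$$
Then $\|S\|\le C$ and $\operatorname{tr}S\le Cr$. Directions in the range of $S$ leave $W^\top\hat a$ fixed, so they leave $f$ and $\Theta^{\rm body}$ fixed. By (6),
$$\mathcal A\Theta^{\rm head}=\frac{2\chi(r-1)}r\sum_j(b_{g_j}^\top z)\otimes(b_{g_j}^\top z)=2\chi\Theta^\circ+o(1).$$
Lemmas 4 and 6(d), together with (8) and (9), give
$$\mathbb E\big[2\chi DR_0[\Theta^\circ]\big]\ge-C\gamma-M\sqrt\omega.\tag{14}$$

**Step V. Combining the bounds.** Subtract (14) from (13). The quantity $DR_0[\Theta-\Theta^\circ]+\gamma Z/4$ has absolute value at most $M$ on $\mathcal G'$. By Step II, removing the weight $\chi$ therefore costs at most $M\sqrt\omega$. Thus
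$$\mathbb E\big[DR_0[\Theta-\Theta^\circ]+\gamma Z/4\big]\le C\gamma^{1-\kappa}+M\sqrt\omega.$$
The exponent in $M$ does not depend on $q$. So a large absolute $q$ makes $M\sqrt\omega\le C\gamma$. ∎

### D.3 Proof of Theorem 2

By Lemmas 4, 7 and 1, $\mathbb E\mathcal L(\hat\theta)\le\mathbb ER_0(\Theta)+C\gamma$ for large $r$.

In regime (O), $\alpha$ is linear in $\Theta$, so $R_0$ is convex. Hence $R_0(\Theta)-R_0(\Theta^\circ)\le DR_0(\Theta)[\Theta-\Theta^\circ]$, and Lemma 1 proves the bound in (a). The last claim of (a) follows from the density of $\mathcal K$.

In regime (P), take $\Theta^\circ=\Theta^*$ and restrict all expectations to $\mathcal G'$. By (7), we may replace $R_0$ by $R_0^\infty$ at a cost of $C\gamma$. Both terms in Lemma 1 are then nonnegative, by Lemma 2. Hence
$$\mathbb E\mathcal D\le C\gamma^{1-\kappa},\qquad\mathbb EZ\le C\gamma^{-\kappa}.\tag{15}$$
Let $X=R_0^\infty(\Theta)-R^*$. On $\mathcal G'$ we have $0\le X\le C$, and $X\le C(1+Z)\mathcal D$ by Lemma 2 and (12). Since $\kappa\le\frac16$,
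$$\mathbb EX\le C\,\mathbb E\sqrt X\le C\sqrt{\mathbb E(1+Z)\;\mathbb E\mathcal D}\le C\gamma^{1/2-\kappa}\le C\gamma^{1/3}.\qquad∎$$

### D.4 Proof of Corollary 1

Diagonalize $\Lambda=\sum_j\Lambda_j\psi_j\otimes\psi_j$ in $L^2(\mu)$. Let
$$\Theta^\circ=\frac1{\lambda m}\sum_jt_j\,\psi_j\otimes\psi_j,\qquad t_j=\frac{m\Lambda_j}{m\Lambda_j+\bar\nu}.$$
Since $0\preceq\Theta^\circ\preceq\Lambda/(\lambda\bar\nu)$, this kernel lies in $\mathcal K$.

With $f=\bar g$, the $j$-th coefficient of the correction in (2) is $t_j$ times an unbiased estimate of $\langle g-\bar g,\psi_j\rangle$. That estimate has average variance at most $\bar\nu/m$. So
$$2R_0(\Theta^\circ)-\nu\le\sum_j\Big[(1-t_j)^2\Lambda_j+\frac{t_j^2\bar\nu}m\Big]=\sum_j\frac{\Lambda_j\bar\nu}{m\Lambda_j+\bar\nu}.$$

For the matching lower bound (Opper and Vivarelli, 1999), let $\Psi=(\sqrt{\Lambda_j}\psi_j)_j$. Operator convexity of the inverse gives
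$$2R^*-\nu=\mathbb E\,\Psi(x_0)^\top\Big(I+\frac1\nu\sum_{i=1}^m\Psi(x_i)\Psi(x_i)^\top\Big)^{-1}\Psi(x_0)\ge\sum_j\frac{\Lambda_j\nu}{m\Lambda_j+\nu}.$$
The two sums differ termwise by a factor of at most $\bar\nu/\nu$. Theorem 2(a) finishes the proof. ∎

### D.5 Proof of Proposition 1

Let $G=\nabla\mathcal L+\theta/\beta$, and let $\hat G_k$ be its estimate from the $k$-th batch. Interpolate Algorithm 1 by a diffusion with drift $-\hat G_k(\theta_{k\eta})$ on $[k\eta,(k+1)\eta)$.

Apply Girsanov's theorem up to the exit time from a ball, and then let the ball grow. By lower semicontinuity, the relative entropy of the path law of (1) with respect to that of the interpolation is at most
$$\frac\beta4\int_0^T\mathbb E\,\big|G(\theta_t)-\hat G_k(\theta_{k\eta})\big|^2dt,\qquad k=\lfloor t/\eta\rfloor.$$
The expectation is along (1), which is independent of the batches. The functions $G$ and $\nabla G$ and the per-task gradient variance are tame. So the integrand is at most $r^{O(1)}(\eta+1/N)$. Pinsker's inequality finishes the proof. ∎

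## E Recovery of the Task Covariance

### E.1 Proof of Theorem 3

By Lemma 5 and (9), $\mathbb E\|\delta\|^2\le M\omega\le C\gamma$. By this bound, (15) and Markov's inequality, with probability at least $1-C\gamma^\kappa$ we have $\hat\theta\in\mathcal G'$ and
$$\|\delta\|\le\gamma^\kappa,\qquad Z\le\gamma^{-2\kappa},\qquad\mathcal D\le\gamma^{1-2\kappa}.$$
Fix such a $\hat\theta$. Put $\Delta=\Theta-\Theta^*$ and
$$w(x_0,X')=A(\alpha^\infty-\alpha^*)=\Delta(X',x_0)-\Delta(X',X')\alpha^*.$$

**Step I. $w$ is small on average.** Since $w=AB^{-1}u$, we have $|w|^2\le C\|A\|^3u^\top A^{-1}u$. By (12) and Lemma 2, $\mathbb E|w|^2\le C\gamma^{1-8\kappa}$, where the expectation is over the inputs.

**Step II. $w$ is small everywhere.** The gradient of $f$ has the three blocks $h/\sqrt r$, $az^\top/\sqrt r$ and $\nabla_Uf$. By (12) and item 4 of Lemma 3,
$$|\nabla f(x)-\nabla f(x')|\le C\sqrt Z\,|x-x'|+C\gamma.$$
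The functions $\Theta^*$ and $\alpha^*$ are bounded and Lipschitz, because $\Lambda\in\mathcal K$. So $w$ varies by at most $C\gamma^\kappa$ on any product of $m+1$ spherical caps of radius $\gamma^{3\kappa}$. By Assumption 1, such a product has measure at least $\gamma^{3\kappa d(m+1)}/C$. By the choice of $\kappa$,
$$\|w\|_\infty\le C\gamma^\kappa+C\gamma^{(1-8\kappa-3\kappa d(m+1))/2}\le C\gamma^\kappa.$$

**Step III. $w$ determines $\Delta$.** Set $x_1=\dots=x_m=x$. Each entry of $w$ then equals
$$\Delta(x,x_0)-\Delta(x,x)\,\frac{m\Lambda(x,x_0)}{m\Lambda(x,x)+\nu}.$$
At $x_0=x$, this is $\nu\Delta(x,x)/(m\Lambda(x,x)+\nu)$. Hence $|\Delta(x,x)|\le C\gamma^\kappa$. Returning to a general $x_0$ gives $\|\Delta\|_\infty\le C\gamma^\kappa$. ∎

### E.2 Proof of Corollary 2

Let $\varsigma_j>0$ and $e_j$ be the infinitely many positive eigenvalues of $\Sigma$ on $L^2(\mu)$ and their unit eigenfunctions. Since $\Lambda\in\mathcal K$, we have $\sum_j\langle e_j,\Lambda e_j\rangle/\varsigma_j<\infty$. In particular, the terms of this sum tend to zero.

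On the event of Theorem 3, the inequality $\Theta\succeq s\hat\Sigma$ gives
$$s\,(\varsigma_j-r^{-2})\le\tfrac\rho\nu\langle e_j,\Lambda e_j\rangle+C\gamma^\kappa.$$
Let $r\to\infty$, then $\gamma\to0$, and then $j\to\infty$. This shows that $s\to0$ in probability. By (5), $\Theta^{\rm body}\to0$ uniformly. Theorem 3 then gives $\Theta^{\rm head}\to\frac\rho\nu\Lambda$. ∎
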